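# Near-Optimal Algorithm for Online Non-Convex Learning with Gradient Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning with smooth non-convex rewards, where an adversary chooses a new function at every step and the learner sees only its gradient at the played point. We determine the minimax regret against the global maximizer in hindsight, up to logarithmic factors. The result covers Hölder and Matérn classes in every dimension, derivatives of any order below the smoothness, and feedback with or without the function value. For rewards with Lipschitz gradients on $[0,1]^d$, the rate is $T^{\max\{2/3,\,d/(d+2)\}}$ from gradients alone, and $T^{\max\{(d+4)/(d+8),\,d/(d+2)\}}$ when values are also observed. These rates are attained by a new algorithm, exponential weights with compensated routes (EW-CR). Its main ingredient is a family of short paths along which the learner can explore at a small cost for all smooth rewards at once.

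## 1 Introduction

Online learning with gradient feedback is a basic model of sequential optimization. At each step, the learner plays a point, collects the reward of an adversarially chosen function, and observes the gradient of that function at the played point. For concave rewards, gradient ascent has $O(\sqrt T)$ regret (Zinkevich, 2003), so one gradient is as useful as the entire function. However, many objectives with cheap gradients, such as those of differentiable simulators, have several local maxima.

Without concavity, the regret against the global maximizer is understood for two other kinds of feedback. When the entire function is revealed, exponential weights has $\tilde O(\sqrt T)$ regret (Maillard and Munos, 2010; Krichene et al., 2015). When only the value is revealed, the rate for smoothness $\nu$ in dimension $d$ is $T^{(\nu+d)/(2\nu+d)}$. This rate is optimal for a fixed function observed with noise (Scarlett et al., 2017; Liu et al., 2021). Zhang et al. (2026) and Iwazaki (2026) recently attained it against an adversary in the Matérn class.

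To our knowledge, two questions about gradient feedback remain open. First, what regret is achievable from gradients alone? Second, do gradients improve the adversarial rate when values are also observed? Both questions meet the same obstacle. To compare two peaks by gradients, the learner must integrate along a path between them, and it loses reward while playing on that path. Moreover, an adversary can change which paths are cheap at every step.

We answer both questions through the following results.

- We prove lower bounds for derivative feedback of any order, with and without values (Theorem 4). They hold even for exact feedback and i.i.d. reward functions.
- We show that a weighted point set in a cube splits into logarithmically many clusters, each connected by short *routes* (Theorem 5). A visit to a route can be offset by reweighting the original points, so that the expected reward of every low-degree polynomial is unchanged.
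- We use these routes to construct EW-CR, which matches the lower bounds up to a logarithmic factor against adaptive adversaries, even with observation noise (Theorem 7).

Table 1 lists the resulting rates for first-order feedback.

**Table 1.** Regret rates $T^{(1+\kappa)/(2+\kappa)}$, up to logarithmic factors. Here $s=\nu$ for the Hölder class and $s=\nu+d/2$ for the Matérn class. The first two rows are the known rates described above.

| Feedback | $\kappa$ | Rate for Lipschitz gradients (Hölder, $\nu=2$) |
|---|---|---|
| Entire function | $0$ | $T^{1/2}$ |
| Value | $d/\nu$ | $T^{\frac{d+2}{d+4}}$ |
| Gradient (ours, upper and lower bounds) | $\max\{1,\frac{d-2}{\nu}\}$ | $T^{\max\{\frac23,\frac d{d+2}\}}$ |
| Value and gradient (ours, upper and lower bounds) | $\max\{\frac d{s+2},\frac{d-2}{\nu}\}$ | $T^{\max\{\frac{d+4}{d+8},\frac d{d+2}\}}$ |

**Limitations.** We treat the dimension and the smoothness as known constants. EW-CR keeps weights on $T^d$ points, and we make no claim of computational efficiency. Our upper and lower bounds differ by a factor of order $\ln^{7/2}T$.

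### 1.1 Related Works

Gradient-based methods for online non-convex learning usually bound a local notion of regret (Hazan et al., 2017) or assume a benign landscape (Gao et al., 2018; Ghai et al., 2022). Global guarantees are known with an optimization oracle (Suggala and Netrapalli, 2020), an inexact model of the entire function (Héliou et al., 2020), or bandit feedback (Kleinberg, 2004). The closest adversarial results are those of Zhang et al. (2026) and Iwazaki (2026) for one value per step, and of Eldowa and Gaillard (2026) for non-convex contextual bandits with two-point feedback. Two values of the same function can compare separated peaks without a visit to the valley, which one gradient cannot do.

For a fixed objective, Wu et al. (2017) use gradients in Bayesian optimization, and Shekhar and Javidi (2021) show that gradients reduce the regret under a Gaussian process prior. Hall and Yatchew (2007) show that derivative data improve nonparametric estimation rates. In that problem, the location of a sample has no cost.

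Our proofs borrow several ideas. Exploration that preserves the expected reward was used for linear bandits by Abernethy et al. (2008). Multiscale estimation of reward differences appears in Cesa-Bianchi et al. (2017), and the variance bonus goes back to Auer et al. (2002). The proof of Theorem 5 uses an Auerbach basis in $L^1$, as in the sensitivity bounds of Langberg and Schulman (2010). The lower bound combines bump constructions (Scarlett et al., 2017) with the costly-information argument of partial monitoring (Cesa-Bianchi et al., 2006).

## 2 Preliminaries

**Problem Setting.** Let $\mathcal X=[0,1]^d$. At step $t\le T$, the adversary chooses $f_t\in\mathcal F$. It may use everything that happened in earlier steps, but not the learner's random choices at step $t$. The learner plays $x_t\in\mathcal X$ and receives feedback. Its regret is

$$R_T=\max_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t).$$

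**Assumption 1 (Reward functions).** Fix $\nu>1$. The class $\mathcal F$ is the unit ball of one of the following norms.

- *Hölder class.* Let $m=\lceil\nu\rceil-1$. The norm is the maximum of the sup norms of the partial derivatives of orders $0,\dots,m$ and the $(\nu-m)$-Hölder constants of those of order $m$. We set $s=\nu$.
- *Matérn class.* The norm is that of the reproducing kernel Hilbert space of the unit-variance Matérn-$\nu$ kernel on $\mathcal X$. We set $s=\nu+d/2$. This space is the Sobolev space $H^s(\mathcal X)$ with an equivalent norm (see Kanagawa et al., 2018, Section 2).

In both cases, $|f|\le1$ for $f\in\mathcal F$. Balls of other radii are handled by rescaling.

**Assumption 2 (Feedback).** Fix an integer $r$ with $1\le r<\nu$. Under *feedback D*, the learner observes the partial derivatives of $f_t$ at $x_t$ of orders $1,\dots,r$. Under *feedback VD*, it also observes $f_t(x_t)$. Each observed number may contain additive noise. Given everything that precedes the feedback, this noise has mean zero and variance at most a known $\sigma^2\ge0$.

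Gradient feedback is the case $r=1$. Constants $c,C>0$ depend only on $d,\nu,r,\sigma$ and the kernel length scale. Those without a subscript may change from line to line. Our rates are expressed through

$$\kappa=\begin{cases}\max\left\{1,\ \dfrac{d-2r}{\nu}\right\}&\text{for feedback D},\\[2mm]\max\left\{\dfrac d{s+2r},\ \dfrac{d-2r}{\nu}\right\}&\text{for feedback VD}.\end{cases}\tag{1}$$

**Local Polynomial Approximation.** Let $\mathcal P$ be the space of polynomials of total degree less than $s$, and let $D=\dim\mathcal P$. Let $\mathcal Q_j$ be the partition of $[0,1)^d$ into half-open dyadic cubes of side $2^{-j}$. For a cube $Q$, define $e_Q(f)=\inf_{P\in\mathcal P}\sup_{\overline Q}|f-P|$. The next lemma is standard, and Appendix A gives its proof.

**Lemma 1.** Every $f\in\mathcal F$ has continuous partial derivatives up to order $r$, all bounded by $C$. For every $j\ge0$,

$$\max_{Q\in\mathcal Q_j}e_Q(f)\le C2^{-j\nu},\qquad\sum_{Q\in\mathcal Q_j}e_Q(f)\le C2^{j(d-s)}.$$

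**Integration along a Path.** Let $\mathsf T_zf$ be the Taylor polynomial of $f$ at $z$ of degree $r-1$. Let $\gamma:[0,1]\to\mathcal X$ be a Lipschitz path from $a$ to $b$. When $\mathsf T_{\gamma(u)}f(y)$ is differentiated in $u$, all terms but one cancel. Hence

$$\mathsf T_bf(y)-\mathsf T_af(y)=\int_0^1\frac{\nabla^rf(\gamma(u))\big[\gamma'(u),(y-\gamma(u))^{\otimes(r-1)}\big]}{(r-1)!}\,du.\tag{2}$$

For $r=1$, this is the line integral that expresses $f(b)-f(a)$.

**Geometric Tools.** We use two published results. The important feature of the second is that its constant does not depend on the coefficients of the polynomials.

**Lemma 2 (Barycentric spanners; Awerbuch and Kleinberg, 2004).** Every compact subset of a finite-dimensional real vector space contains linearly independent elements such that each element of the set is a linear combination of them with coefficients in $[-1,1]$.

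**Lemma 3 (Yomdin and Comte, 2004, Chapter 4; see also D'Acunto and Kurdyka, 2006).** For all $d,n,k$, there is a finite $C(d,n,k)$ with the following property. Let $\Gamma=\{z\in[0,1]^d:P_1(z)\ge0,\dots,P_n(z)\ge0\}$, where the $P_i$ are real polynomials of degree at most $k$. Then $\Gamma$ has at most $C(d,n,k)$ connected components. Any two points of one component are joined inside it by a path of length at most $C(d,n,k)$.

## 3 Lower Bound for Online Learning with Derivative Feedback

We begin with the rates that no algorithm can improve.

**Theorem 4 (Lower bound).** Suppose that Assumptions 1 and 2 hold with exact feedback, and define $\kappa$ by (1). For every $T\ge1$ and every algorithm, there is a distribution on $\mathcal F$ such that i.i.d. draws $f_1,\dots,f_T$ from it give

$$\mathbb E[R_T]\ge c\,T^{\frac{1+\kappa}{2+\kappa}}.$$

By averaging, the same bound holds for some fixed sequence. Appendix B contains the full proof.

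**Proof Sketch.** Adding a random polynomial to a fixed mean function makes the exact feedback behave like noisy feedback. The mean function has $h^{-d}$ peaks of width $h$ and height of order $h^s$. One peak is raised by $\varepsilon\lesssim h^\nu$, using a perturbation that is constant on that peak. Derivatives therefore carry information only in the valleys.

Finding the raised peak takes about $h^{2r-d}/\varepsilon^2$ plays in the valleys, each of which loses about $h^s$. Under feedback VD, the learner may instead make about $h^{-d}/\varepsilon^2$ plays on the peaks. Three choices of $(h,\varepsilon)$ give the three expressions in (1).

**Comparison with Value Feedback.** Since Theorem 7 matches these bounds, we can compare them with the exponent $\kappa=d/\nu$ for values alone. Adding derivatives to values always gives a polynomial improvement. Derivatives alone are better than values alone exactly when $d>\nu$. Adding values to derivatives improves the exponent exactly when $d<\nu+2r$.

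## 4 Exponential Weights with Compensated Routes

Let $T\ge3$ and $\mathcal G=\{0,1/T,\dots,(T-1)/T\}^d$. We write $\langle p,f\rangle=\sum_{x\in\mathcal G}p(x)f(x)$ and set

$$\varepsilon=T^{-\frac1{2+\kappa}},\qquad\eta=\frac{\varepsilon^{1+\kappa}}{\ln^{5/2}T},\qquad J=\left\lceil\frac{\log_2(1/\varepsilon)}{\nu}\right\rceil.$$

The algorithm uses the dyadic levels $j_0,\dots,J$. Under feedback D, we take $j_0=0$. Under feedback VD, we take $j_0=\lceil\log_2(1/\varepsilon)/(s+2r)\rceil$, so that $1\le j_0\le J$.

**Algorithm Construction.** EW-CR maintains exponential weights on $\mathcal G$ but samples from a modified distribution, which also visits paths between grid points. The modification barely changes the expected reward. It yields an estimate $Z_t$ of $f_t$ up to an additive constant, together with a known bound $v_t$ on the second moment of $Z_t$. Below, $\operatorname{clip}$ denotes the projection onto $[-1/\eta,1/\eta]$.

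> **Algorithm 1: EW-CR.** For $t=1,\dots,T$:
>
> 1. Let $\tilde p_t(x)\propto\exp\big(\eta\sum_{t'<t}\hat f_{t'}(x)\big)$ on $\mathcal G$, and let $p_t(x)=(1-1/T)\tilde p_t(x)+T^{-d-1}$.
> 2. Choose $x_t$ by the sampling rule of Section 4.2 with $p=p_t$.
> 3. Compute $Z_t$ and $v_t$ from (6) and (7).
> 4. For $x\in\mathcal G$, set $\hat f_t(x)=\operatorname{clip}(Z_t(x))+2\eta v_t(x)$ if $\eta v_t(x)\le1$. Otherwise, set $\hat f_t(x)=2$.

### 4.1 Routes with Compensation

The following theorem supplies the paths. They depend on the learner's weights and not on the reward function.

**Theorem 5 (Compensated routes).** There is a constant $C_1\ge\sqrt d$ with the following property. Let $Q$ be a closed cube of side $h$, and let $U\subset Q$ be a finite set with weights $p(x)\ge p_0>0$ of total mass at most one. Then $U$ can be partitioned into at most $C_1(1+\log_2(1/p_0))$ *clusters*. Each cluster $A$ lies in a set $\Gamma_A\subset Q$ such that:

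- **(a)** Any two points of $\Gamma_A$ are joined by a $C_1h$-Lipschitz path $[0,1]\to\Gamma_A$, called a *route*.
- **(b)** For each $z\in\Gamma_A$, there is a function $w_{A,z}:U\to\mathbb R$, continuous in $z$, such that

$$P(z)=\sum_{x\in U}w_{A,z}(x)P(x)\quad\text{for all }P\in\mathcal P,$$

$$|w_{A,z}(x)|\le C_1\frac{p(x)}{p(A)},\qquad\sum_{x\in U}|w_{A,z}(x)|\le C_1.$$

To see the use of (b), take $0\le\theta\le p(A)/C_1$. Then $p+\theta(\delta_z-w_{A,z})$ is a nonnegative measure that gives every polynomial in $\mathcal P$ the same integral as $p$. Thus, the learner can play $z$ with probability $\theta$ and lose only $O(\theta\,e_Q(f))$, whatever $f$ is.

**Proof Sketch of Theorem 5.** We choose polynomials that form a well-conditioned basis in $L^1$ of the normalized weights. The set where these polynomials are bounded contains half of the mass, and its points have the representation in (b). This set is described by a bounded number of polynomial inequalities, so Lemma 3 gives (a) on each component. We then repeat on the remaining mass. The details are in Appendix C.1.

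### 4.2 Sampling Rule and Reward Estimator

Fix a distribution $p\ge T^{-d-1}$ on $\mathcal G$, and let $f\in\mathcal F$ be the current reward.

**Clusters and Blocks.** For each level $j$ with $\max\{j_0,1\}\le j\le J$ and each $Q\in\mathcal Q_j$, apply Theorem 5 to $\mathcal G\cap Q\subset\overline Q$. Extend each $w_{A,z}$ by zero to $\mathcal G$. Level $0$ is used only under feedback D. There we take the single cluster $A=\mathcal G$, with $\Gamma_A=\mathcal X$, straight routes, and $w_{A,z}=p$. This choice satisfies (a) and (b), except that the identity in (b) is guaranteed only for constant $P$.

Each cube has at most $K=C_1(1+(d+1)\log_2T)$ clusters. We fix one route for each ordered pair of points in each cluster.

Let $A_j(x)$ be the level-$j$ cluster containing $x$, with the convention $A_{j_0-1}(x)=A_{J+1}(x)=\mathcal G$. Clusters at different levels need not be nested, so we pass between levels through their intersections. For $j_0\le j\le J$, define

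$$\mu_j^x=p\big(\cdot\mid A_{j-1}(x)\cap A_j(x)\big),\qquad F_j^x=\mathbb E_{a\sim\mu_j^x}[\mathsf T_af]\in\mathcal P.$$

Then

$$f(x)=F^x_{j_0}(x)+\sum_{j=j_0}^{J-1}\big(F^x_{j+1}(x)-F^x_j(x)\big)+\big(f(x)-F_J^x(x)\big).\tag{3}$$

We call $S_j(x)=A_{j-1}(x)\cap A_j(x)\cap A_{j+1}(x)$ a *block* of level $j$. The blocks of one level partition $\mathcal G$, and each cube of that level contains at most $2^dK^3$ of them. Blocks of different levels are treated as distinct, even if they are equal as sets.

**Probes.** Each block $S$ of level $j$ has a *probe*, which plays one point and returns a function $Y_S$ on $S$. The cluster $A=A_j(x)$ and the distributions used below are the same for all $x\in S$. The probe first draws two endpoints $a,b\in A$.

- If $j<J$, it draws $a\sim\mu_j^x$ and $b\sim\mu^x_{j+1}$ independently.
- If $j=J$, apply Lemma 2 to the functionals $P\mapsto P(x)$ on $\mathcal P$, for $x\in S$. This gives $b_1,\dots,b_n\in S$ with $n\le D$, and coefficients $|\lambda_i(x)|\le1$ with $P(x)=\sum_i\lambda_i(x)P(b_i)$. The probe draws $a\sim\mu_J^x$ and an independent uniform index $i$, and sets $b=b_i$.

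Let $\gamma$ be the route from $a$ to $b$. The probe draws $u$ uniformly from $[0,1]$ and plays $z=\gamma(u)$. From the observed tensor $\widehat{\nabla^rf}(z)$, it forms

$$\Phi(y)=\frac{\widehat{\nabla^rf}(z)\big[\gamma'(u),(y-z)^{\otimes(r-1)}\big]}{(r-1)!},\qquad Y_S(x)=\begin{cases}\Phi(x)&\text{if }j<J,\\ n\lambda_i(x)\Phi(b_i)&\text{if }j=J.\end{cases}\tag{4}$$

Let $\bar w_S=\mathbb E[w_{A,z}]$, where the expectation is over the point $z$ played by this probe.

**Sampling Rule.** Put $\Lambda=2C_1K(J+1)$. For a block $S$ of level $j$, define $\pi_S$, and then define $q$, by

$$\pi_S=\frac1\Lambda\min\big\{p(S),\ \varepsilon2^{j(s-d)}\big\},\qquad q=p-\sum_S\pi_S\bar w_S.\tag{5}$$

The sum runs over the blocks of all levels. The learner runs the probe of $S$ with probability $\pi_S$. It plays $z\in\mathcal G$ *directly* with probability $q(z)$.

**Estimator.** Let $\hat{\mathsf T}_z$ be the Taylor polynomial of degree $r-1$ formed from the observations at $z$. Under feedback D, the unobserved value $f(z)$ is replaced by zero. For $x\in\mathcal G$, define

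$$Z(x)=\begin{cases}\dfrac{\mathbb 1\{x\in S\}}{\pi_S}\,Y_S(x)&\text{if the probe of }S\text{ was run},\\[3mm]\dfrac{\mu^x_{j_0}(z)}{q(z)}\,\hat{\mathsf T}_z(x)&\text{if }z\text{ was played directly},\end{cases}\tag{6}$$

$$v(x)=C_2\left(\frac1{p(A_{j_0}(x))}+\sum_{j=j_0}^J\frac{2^{-2jr}}{\pi_{S_j(x)}}\right).\tag{7}$$

**Lemma 6 (One-step guarantee).** Let $C_2$ be a sufficiently large constant. Put $o=\langle p,f\rangle$ under feedback D and $o=0$ under feedback VD. Then:

1. We have $q\ge p/2$ and $\sum_zq(z)+\sum_S\pi_S=1$, so the sampling rule is well defined.
2. The played point $X$ satisfies $|\mathbb E[f(X)]-\langle p,f\rangle|\le C\varepsilon\ln^2T$.
3. For every $x\in\mathcal G$, we have $|\mathbb E[Z(x)]-(f(x)-o)|\le C\varepsilon$ and $\mathbb E[Z(x)^2]\le v(x)$.
4. We have $\langle p,v\rangle\le C\varepsilon^{-\kappa}\ln^6T$.

The proof is in Appendix C.2.

### 4.3 Regret Analysis

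Lemma 6 reduces the problem to exponential weights with slightly biased estimates, which gives our upper bound.

**Theorem 7 (Regret upper bound of EW-CR).** Suppose that Assumptions 1 and 2 hold, and define $\kappa$ by (1). For every $T\ge3$ and every adversary, EW-CR satisfies

$$\mathbb E[R_T]\le C\,T^{\frac{1+\kappa}{2+\kappa}}\ln^{7/2}T.$$

Together with Theorem 4, this shows that the minimax regret is $\tilde\Theta(T^{(1+\kappa)/(2+\kappa)})$ for both classes and both feedback models.

**Remark 1.** For $r=1$, the probe (4) uses the gradient only through its inner product with $\gamma'(u)$. One directional derivative per step can therefore replace the full gradient in Theorem 7.

**Proof Sketch of Theorem 7.** Ignore logarithmic factors. The probes of level $j$ have total probability at most $\varepsilon2^{js}$. After compensation, the cost of a probe, averaged over cubes, is at most $2^{-js}$. Each level therefore costs $\varepsilon$ per step.

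The second moment contributed by level $j$ is $2^{j(d-2r)}(1+\varepsilon^{-1}2^{-js})$, and direct plays contribute $2^{j_0d}$. All these terms are $O(\varepsilon^{-\kappa})$. The regret is thus of order $T\varepsilon+\sqrt{T\varepsilon^{-\kappa}}$, and our choice of $\varepsilon$ balances the two terms. Appendix C.3 gives the full proof.

## 5 Conclusion

We determined the minimax regret of smooth online non-convex learning with derivative feedback, up to logarithmic factors. The upper bound rests on routes whose cost can be offset without knowing the reward function, which makes them usable against an adversary. It remains open to remove the logarithmic gap and to find a practical implementation of the routes.

## Appendix A. Proof of Section 2

*Proof of Lemma 1.* For the Hölder class, the derivative bounds hold by definition. Taylor's theorem gives $e_Q(f)\le C2^{-j\nu}$, and there are $2^{jd}$ cubes.

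For the Matérn class, the derivative bounds follow from the Sobolev embedding theorem, since $s-d/2>r$. The Bramble–Hilbert lemma states that

$$\inf_{P\in\mathcal P}\|f-P\|_{H^s(\mathcal X)}\le C|f|_{H^s(\mathcal X)}.$$

It holds for both integer and fractional $s$ (Dupont and Scott, 1980), with the Slobodeckij seminorm on the right in the fractional case. Embedding into the sup norm and rescaling to $Q$ give

$$e_Q(f)\le C2^{-j(s-d/2)}|f|_{H^s(Q)}.$$

Moreover, $\sum_{Q\in\mathcal Q_j}|f|^2_{H^s(Q)}\le|f|^2_{H^s(\mathcal X)}\le C$. This proves the bound on the maximum. The Cauchy–Schwarz inequality gives the bound on the sum. ∎

## Appendix B. Proof of Section 3

### B.1 Reduction to a Location Model

Write $\|\cdot\|_{\mathcal F}$ for the norm in Assumption 1. For $\tau>0$, let $\psi(y)=\tau^{-1/2}\cos(\pi y/(2\tau))\mathbb 1\{|y|\le\tau\}$. Then $\psi^2$ is a symmetric probability density. Define

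$$W_t(x)=\sum_{|\alpha|\le r}\xi_{t,\alpha}x^\alpha,$$

where the $\xi_{t,\alpha}$ are independent with density $\psi^2$. Fix the constant $\tau$ small enough that $\|W_t\|_{\mathcal F}\le1/2$ always.

For a function $g$ with $\|g\|_{\mathcal F}\le1/2$, let $\mathbb P_g$ be the law of the interaction when $f_t=g+W_t$. Since $W_t$ is centered and independent of $x_t$,

$$\mathbb E_g[R_T]\ge\mathbb E_g\sum_{t=1}^T\big(\max g-g(x_t)\big).\tag{8}$$

Let $m_g(x)$ be the vector of coefficients, in the monomial basis, of the degree-$r$ Taylor polynomial of $g$ at $x$. Feedback VD is equivalent to observing that Taylor polynomial for $f_t$ at $x_t$, that is, to observing $m_g(x_t)+\xi_t$. Feedback D is equivalent to observing the same polynomial modulo constants. In that case, we delete the constant coordinate from $m_g$ and $\xi_t$. In both cases, $m_g$ is linear in $g$, and

$$\|m_g(x)\|_2\le C\max_{|\alpha|\le r}|\partial^\alpha g(x)|.$$

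The next lemma is a form of the chain rule for the Hellinger distance (cf. Jayram, 2009).

**Lemma 8.** There is a constant $c_0>0$ with the following property. Let $g,g'$ have norm at most $1/2$, and put $I(x)=\|m_{g'}(x)-m_g(x)\|_2^2$. If $\mathbb E_g\sum_tI(x_t)\le c_0$, then $\mathbb P_{g'}(E)\ge\mathbb P_g(E)-1/4$ for every event $E$ determined by the played points.

*Proof.* The affinity of two densities is the integral of the square root of their product. Put $C_\tau=\|\psi'\|_2^2/2$. For every shift $\delta$,

$$\int\psi(y)\psi(y-\delta)\,dy=1-\tfrac12\|\psi-\psi(\cdot-\delta)\|_2^2\ge1-C_\tau\delta^2.$$

Affinities multiply over independent coordinates. Hence the laws of one observation at $x$ under $g$ and $g'$ have affinity at least $1-C_\tau I(x)$.

Let $u=1/(128C_\tau)$. Define a hybrid law $\mathbb Q$, under which the feedback at step $t$ is generated from $g'$ if $\sum_{t'\le t}I(x_{t'})\le u$, and from $g$ otherwise.

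Fix the learner's random seed, and let $u_t=(u-\sum_{t'<t}I(x_{t'}))_+$. We claim that, given the history before step $t$, the laws of the remaining observations under $\mathbb Q$ and $\mathbb P_g$ have affinity at least $1-C_\tau u_t$. We use backward induction. If the budget $u$ is exceeded at step $t$, the two laws coincide. Otherwise, the affinity is at least

$$\big(1-C_\tau I(x_t)\big)\big(1-C_\tau(u_t-I(x_t))\big)\ge1-C_\tau u_t,$$

which proves the claim.

Two laws with affinity $\rho$ have total variation distance at most $\sqrt{1-\rho^2}$. Thus, the distance between $\mathbb Q$ and $\mathbb P_g$ is at most $\sqrt{2C_\tau u}=1/8$. This remains true after averaging over the seed.

The laws $\mathbb Q$ and $\mathbb P_{g'}$ agree on the event $\Omega=\{\sum_tI(x_t)\le u\}$. By Markov's inequality,

$$\mathbb P_{g'}(E)\ge\mathbb Q(E\cap\Omega)\ge\mathbb P_g(E)-\frac{c_0}{u}-\frac18.$$

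Taking $c_0=u/8$ completes the proof. ∎

### B.2 Proof of Theorem 4

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals one on $[-1/4,1/4]^d$ and has support in $(-1/2,1/2)^d$. Let $n\ge4$ be an integer, $h=1/n$, and $M=n^d$. Divide $\mathcal X$ into $M$ cubes of side $h$, with interiors $Q_i$ and centers $z_i$. We call $z_i+h(-1/4,1/4)^d$ the *core* of $Q_i$. For $0<\varepsilon\le c_1h^\nu$, define

$$g_0(x)=c_1h^s\sum_{i=1}^M\phi\left(\frac{2(x-z_i)}h\right),\qquad g_i(x)=g_0(x)+\varepsilon\,\phi\left(\frac{x-z_i}h\right).$$

**Norms.** Consider the sum of bumps in $g_0$ and the single bump in $g_i$, without their scalar factors. Their derivatives of order $l\le\lceil s\rceil$ are bounded by $Ch^{-l}$, so both have Hölder norm at most $Ch^{-\nu}$.

For $l\in\{0,\lceil s\rceil\}$, their $H^l(\mathbb R^d)$ norms are at most $Ch^{-l}$ and $Ch^{d/2-l}$, respectively. By interpolation, their $H^s$ norms are at most $Ch^{-s}$ and $Ch^{d/2-s}$. The latter equals $Ch^{-\nu}$ for the Matérn class. In both classes, a small constant $c_1$ therefore ensures $\|g_i\|_{\mathcal F}\le1/2$ for $0\le i\le M$.

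**Information.** Let $I_i(x)=\|m_{g_i}(x)-m_{g_0}(x)\|_2^2$. Put $\iota=0$ under feedback D and $\iota=1$ under feedback VD. On the core of $Q_i$, the difference $g_i-g_0$ is the constant $\varepsilon$, so $I_i=\iota\varepsilon^2$. On the rest of $Q_i$, we have $I_i\le C\varepsilon^2h^{-2r}$. Outside $Q_i$, we have $I_i=0$.

We show that, for suitable $(n,\varepsilon)$, one of $g_0,\dots,g_M$ gives regret at least $T\varepsilon/8$. We may assume that $\mathbb E_{g_0}[R_T]\le T\varepsilon$. Let $N$ count the steps played outside all cores. Under $g_0$, each such step loses $c_1h^s$. Hence (8) gives $\mathbb E_{g_0}[N]\le T\min\{1,\varepsilon/(c_1h^s)\}$, and

$$\frac1M\sum_{i=1}^M\mathbb E_{g_0}\sum_tI_i(x_t)\le CT\varepsilon^2h^d\left(h^{-2r}\min\{1,\varepsilon h^{-s}\}+\iota\right).\tag{9}$$

Suppose that the right side is at most $c_0/2$. Then at least $M/2\ge2$ indices $i$ satisfy the condition of Lemma 8 with $(g,g')=(g_0,g_i)$.

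Let $N_i$ count the plays in $Q_i$. The events $\{N_i>T/2\}$ are disjoint, so one of these indices has $\mathbb P_{g_0}(N_i\le T/2)\ge1/2$. Lemma 8 gives $\mathbb P_{g_i}(N_i\le T/2)\ge1/4$. Under $g_i$, every play outside $Q_i$ loses at least $\varepsilon$. Therefore, $\mathbb E_{g_i}[R_T]\ge T\varepsilon/8$.

**Choice of parameters.** Let $c\le1$ be a small constant.

- *Both feedback models.* Take $n=4\lceil T^{1/(2\nu+d-2r)}\rceil$ and $\varepsilon=ch^\nu$. The right side of (9) is at most $Cc^2Th^{2\nu+d-2r}\le Cc^2$.
- *Feedback D.* Take $n=4$ and $\varepsilon=cT^{-1/3}$. The right side of (9) is at most $CT\varepsilon^3=Cc^3$.
- *Feedback VD.* Take $n=4\lceil T^{1/(2s+4r+d)}\rceil$ and $\varepsilon=ch^{s+2r}$. The factor in parentheses in (9) is at most $2$, so the right side is at most $Cc^2Th^{2s+4r+d}\le Cc^2$.

For small enough $c$, each choice satisfies $\varepsilon\le c_1h^\nu$ and makes (9) at most $c_0/2$. The three choices give $\varepsilon$ of order $T^{-1/(2+\kappa')}$, with $\kappa'=(d-2r)/\nu$, $\kappa'=1$, and $\kappa'=d/(s+2r)$, respectively. The largest applicable $\kappa'$ is $\kappa$, which proves the theorem. ∎

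## Appendix C. Proof of Section 4

### C.1 Proof of Theorem 5

We remove clusters in rounds, starting from $U_1=U$. Suppose that $U_l$ is nonempty, and let $\mu(x)=p(x)/p(U_l)$ for $x\in U_l$.

**A well-conditioned basis.** For $\chi:U_l\to[-1,1]$, define the linear functional

$$\ell_\chi(P)=\sum_{x\in U_l}\mu(x)\chi(x)P(x),\qquad P\in\mathcal P.$$

These functionals form a compact set. By Lemma 2, there are linearly independent $\ell_{\chi_1},\dots,\ell_{\chi_n}$, with $n\le D$, such that every $\ell_\chi$ is a combination of them with coefficients in $[-1,1]$.

Choose $P_1,\dots,P_n\in\mathcal P$ with $\ell_{\chi_i}(P_{i'})=\mathbb 1\{i=i'\}$. Then $|\ell_\chi(P_i)|\le1$ for every $\chi$. Taking $\chi=\operatorname{sign}P_i$ gives

$$\sum_{x\in U_l}\mu(x)|P_i(x)|\le1.\tag{10}$$

Let $\mathcal N\subset\mathcal P$ be the subspace of polynomials that vanish on $U_l$. It is the common kernel of all the $\ell_\chi$, and hence of $\ell_{\chi_1},\dots,\ell_{\chi_n}$. Therefore, $\dim\mathcal N=D-n$ and

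$$P-\sum_{i=1}^n\ell_{\chi_i}(P)P_i\in\mathcal N\qquad\text{for every }P\in\mathcal P.\tag{11}$$

**Routes.** Define

$$\Gamma=\big\{z\in Q:\ |P_i(z)|\le2D\text{ for all }i\le n,\ \text{ and }P(z)=0\text{ for all }P\in\mathcal N\big\}.$$

By (10), Markov's inequality, and a union bound, $\mu(\Gamma)\ge1/2$. Using a basis of $\mathcal N$, we can describe $\Gamma$ within $Q$ by $2D$ non-strict polynomial inequalities of degree less than $s$. After rescaling $Q$ to the unit cube, Lemma 3 shows that $\Gamma$ has at most $C$ components. Within each component, any two points are joined by a path of length at most $Ch$.

The clusters of this round are the nonempty intersections of $U_l$ with these components, and $\Gamma_A$ is the component containing $A$. Parametrizing the paths at constant speed proves (a).

**Compensation.** For $z\in\Gamma_A$, put

$$w_{A,z}(x)=\mu(x)\sum_{i=1}^nP_i(z)\chi_i(x)\quad\text{for }x\in U_l,$$

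and put $w_{A,z}(x)=0$ elsewhere. This is continuous in $z$. Every polynomial in $\mathcal N$ vanishes at $z$, so (11) gives $P(z)=\sum_xw_{A,z}(x)P(x)$. Moreover, $|w_{A,z}(x)|\le2D^2\mu(x)$ on $U_l$. Since $p(A)\le p(U_l)$, both inequalities in (b) follow.

**Number of rounds.** Set $U_{l+1}=U_l\setminus\Gamma$. The remaining mass at least halves in each round, and a nonempty set has mass at least $p_0$. Hence there are at most $1+\log_2(1/p_0)$ rounds, each producing at most $C$ clusters. ∎

### C.2 Proof of Lemma 6

**Statement 1.** Fix $x\in\mathcal G$ and a level $j$. Only the clusters in the level-$j$ cube containing $x$ can have $w_{A,z}(x)\ne0$, and there are at most $K$ of them. The level-$j$ blocks inside such a cluster $A$ partition $A$. Hence

$$\sum_{S\subset A}\pi_S|\bar w_S(x)|\le\frac{p(A)}\Lambda\cdot\frac{C_1p(x)}{p(A)}=\frac{C_1p(x)}\Lambda.$$

Summing over clusters and levels gives $\sum_S\pi_S|\bar w_S(x)|\le p(x)/2$, so $q\ge p/2$. Applying (b) to the constant polynomial gives $\sum_x\bar w_S(x)=1$. Therefore, $\sum_zq(z)=1-\sum_S\pi_S$.

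**Statement 2.** By (5),

$$\mathbb E[f(X)]-\langle p,f\rangle=\sum_S\pi_S\,\mathbb E_S\big[f(z)-\langle w_{A,z},f\rangle\big],$$

where $\mathbb E_S$ denotes expectation when the probe of $S$ is run. Suppose that $S$ has level $j\ge1$ and lies in $Q\in\mathcal Q_j$. By (b), subtracting a polynomial in $\mathcal P$ from $f$ does not change the bracket. Its absolute value is therefore at most $(1+C_1)e_Q(f)$.

By Lemma 1, level $j$ contributes at most

$$2^dK^3\cdot\frac{\varepsilon2^{j(s-d)}}\Lambda\cdot(1+C_1)\sum_{Q\in\mathcal Q_j}e_Q(f)\le\frac{CK^3\varepsilon}\Lambda$$

in absolute value. The same final bound holds at level $0$, where the bracket is at most $2$ in absolute value. Summing over at most $J+1$ levels gives $CK^2\varepsilon\le C\varepsilon\ln^2T$.

**Statement 3.** Given the endpoints $a,b$ of a probe, (2) and Assumption 2 show that $\Phi(y)$ has mean $\mathsf T_bf(y)-\mathsf T_af(y)$. For $S=S_j(x)$ with $j<J$, it follows that

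$$\mathbb E_S[Y_S(x)]=F^x_{j+1}(x)-F^x_j(x).$$

For $S=S_J(x)$, we use $\mathsf T_{b_i}f(b_i)=f(b_i)$ and $F_J^x\in\mathcal P$ to obtain

$$\mathbb E_S[Y_S(x)]=\sum_i\lambda_i(x)\big(f(b_i)-F_J^x(b_i)\big)=\sum_i\lambda_i(x)f(b_i)-F_J^x(x).$$

Let $Q\in\mathcal Q_J$ contain $S$. The coefficients $\lambda_i(x)$ reproduce every polynomial in $\mathcal P$, so

$$\Big|\sum_i\lambda_i(x)f(b_i)-f(x)\Big|\le(1+D)e_Q(f)\le C2^{-J\nu}\le C\varepsilon.$$

Direct plays contribute $\sum_z\mu^x_{j_0}(z)\mathbb E[\hat{\mathsf T}_z(x)]$ to $\mathbb E[Z(x)]$. Under feedback VD, this equals $F^x_{j_0}(x)$. Under feedback D, we have $\mu_0^x=p$, so it equals $F_0^x(x)-\langle p,f\rangle$. Adding all contributions and using (3) proves the bound on the bias.

For a probe of level $j$, all $r$ vectors to which the observed tensor is applied have length at most $C2^{-j}$. The observed derivatives have second moments at most $C$, by Lemma 1 and Assumption 2. Hence $\mathbb E_S[Y_S(x)^2]\le C2^{-2jr}$, and level $j$ contributes at most $C2^{-2jr}/\pi_{S_j(x)}$ to $\mathbb E[Z(x)^2]$.

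Since $q\ge p/2$, direct plays contribute at most

$$C\sum_z\frac{\mu^x_{j_0}(z)^2}{q(z)}\le\frac{2C}{p(A_{j_0}(x))}.$$

Thus, $\mathbb E[Z(x)^2]\le v(x)$ when $C_2$ is large enough.

**Statement 4.** The $p$-average of $1/p(A_{j_0}(x))$ is the number of clusters of level $j_0$, which is at most $K2^{j_0d}$. For each level $j$, summing over its blocks and using (5) gives

$$\sum_x\frac{p(x)}{\pi_{S_j(x)}}=\sum_S\frac{p(S)}{\pi_S}\le\Lambda\left(2^dK^32^{jd}+\varepsilon^{-1}2^{j(d-s)}\right).$$

Both $K$ and $J+1$ are at most $C\ln T$. Therefore,

$$\langle p,v\rangle\le C\ln^6T\cdot\max_{j_0\le j\le J}\max\left\{2^{j_0d},\ 2^{j(d-2r)},\ \varepsilon^{-1}2^{j(d-2r-s)}\right\}.$$

Each of the three terms is at most $C\varepsilon^{-\kappa}$:

- The first equals $1$ under feedback D. It is at most $C\varepsilon^{-d/(s+2r)}$ under feedback VD.
- The second is at most $\max\{1,2^{J(d-2r)}\}\le C\max\{1,\varepsilon^{-(d-2r)/\nu}\}$.
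- The third is monotone in $j$, so it suffices to check the endpoints. At $j=J$, it is at most the second term, because $2^{-Js}\le2^{-J\nu}\le\varepsilon$. At $j=j_0$, it equals $\varepsilon^{-1}$ under feedback D. Under feedback VD, it is at most the first term, because $2^{-j_0(s+2r)}\le\varepsilon$. ∎

### C.3 Proof of Theorem 7

Let $\mathbb E_t$ denote expectation given the history before step $t$ and the function $f_t$. Let $o_t$ be the offset and $\beta=C\varepsilon$ the bias bound of Lemma 6 at step $t$. Put $\bar f_t=f_t-o_t$, so that $|\bar f_t|\le2$. We first show that, at every point of $\mathcal G$,

$$\mathbb E_t\big[e^{\eta(\bar f_t-\beta-\hat f_t)}\big]\le1,\qquad\mathbb E_t[\hat f_t]\le\bar f_t+\beta+4\eta v_t,\qquad\mathbb E_t[\hat f_t^2]\le2v_t+8.\tag{12}$$

If $\eta v_t>1$, then $\hat f_t=2$ and all three inequalities follow from $|\bar f_t|\le2$.

Suppose that $\eta v_t\le1$. Since $|y-\operatorname{clip}(y)|\le\eta y^2$, statement 3 of Lemma 6 gives

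$$\big|\mathbb E_t[\operatorname{clip}(Z_t)]-\bar f_t\big|\le\beta+\eta v_t.$$

This proves the second inequality in (12). The third follows from $\hat f_t^2\le2Z_t^2+8$. For the first, we use $e^y\le1+y+y^2$ for $|y|\le1$ to obtain

$$\mathbb E_t\big[e^{-\eta\operatorname{clip}(Z_t)}\big]\le\exp\big(-\eta(\bar f_t-\beta)+2\eta^2v_t\big).$$

The bonus $2\eta v_t$ in $\hat f_t$ cancels the last term, which completes the proof of (12).

Iterating the first inequality in (12) over $t$, summing over $x\in\mathcal G$, and applying Jensen's inequality gives

$$\mathbb E\max_{x\in\mathcal G}\sum_t\big(\bar f_t(x)-\hat f_t(x)\big)\le T\beta+\frac{\ln|\mathcal G|}\eta.\tag{13}$$

Next, $\eta\le1$ implies $\eta\hat f_t\le3$, and $e^y\le1+y+2y^2$ holds for $y\le3$. Hence the potential $\ln\sum_x\exp(\eta\sum_{t'\le t}\hat f_{t'}(x))$ increases by at most $\langle\tilde p_t,\eta\hat f_t+2\eta^2\hat f_t^2\rangle$ at step $t$. Summing over $t$ yields

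$$\max_{x\in\mathcal G}\sum_t\hat f_t(x)\le\frac{\ln|\mathcal G|}\eta+\sum_t\big\langle\tilde p_t,\hat f_t+2\eta\hat f_t^2\big\rangle.\tag{14}$$

We combine (13), (14), and the last two inequalities in (12). The offsets $o_t$ cancel, and we obtain

$$\mathbb E\Big[\max_{x\in\mathcal G}\sum_t\big(f_t(x)-\langle\tilde p_t,f_t\rangle\big)\Big]\le\frac{2d\ln T}\eta+2T\beta+16\eta T+8\eta\sum_t\mathbb E\langle\tilde p_t,v_t\rangle.$$

It remains to bound the last sum and to replace the left side by the regret.

- Since $\tilde p_t\le2p_t$, statement 4 of Lemma 6 gives $\langle\tilde p_t,v_t\rangle\le C\varepsilon^{-\kappa}\ln^6T$.
- We have $|\langle\tilde p_t-p_t,f_t\rangle|\le2/T$, and statement 2 gives $|\langle p_t,f_t\rangle-\mathbb E_t[f_t(x_t)]|\le C\varepsilon\ln^2T$.
- Each $f_t$ is $C$-Lipschitz, so maximizing over $\mathcal X$ in place of $\mathcal G$ adds at most $C$ in total.

Using $\eta\le\varepsilon$ and $T\varepsilon\ge1$, we conclude that

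$$\mathbb E[R_T]\le C\left(\frac{\ln T}\eta+T\varepsilon\ln^2T+\eta T\varepsilon^{-\kappa}\ln^6T\right).$$

Finally, $\eta=\varepsilon^{1+\kappa}\ln^{-5/2}T$ and $\varepsilon^{-(1+\kappa)}=T\varepsilon=T^{(1+\kappa)/(2+\kappa)}$. Each of the three terms is therefore at most $T^{(1+\kappa)/(2+\kappa)}\ln^{7/2}T$. ∎
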